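# CALMNESS AT AND NEAR CRITICAL MULTIPLIERS FOR PARAMETRIC PROGRAMS WITH DISJUNCTIVE OR DEFINABLE GEOMETRIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lipschitz estimate of Guo, Lin, and Ye for stationary pairs of $C^2$ parametric programs with nonconvex geometric constraints. When the constraint set is a finite union of polyhedra, we find a condition that is necessary and sufficient for the estimate to hold at a given multiplier for all data with given derivatives up to order two. It needs no constraint qualification and can hold at critical multipliers. We then consider a convex polyhedral set of multipliers whose Lagrangian quadratic forms have no common nontrivial zero in the critical cone. On its bounded parts, the best constant in the estimate grows at most like the reciprocal of the distance to a set of smaller dimension. If finitely many such sets cover the multipliers, the data are $C^3$, and a quadratic growth condition holds, then one sharp inequality covers all bounded multipliers and joins the Lipschitz and square root regimes. For closed definable constraint sets, we prove the bound on the constant and a calmness criterion under a refined second-order sufficient condition and an error bound for the multipliers.

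**Key words.** geometric constraints, equilibrium constraints, calmness, critical multiplier, o-minimal structure

**AMS subject classifications.** 49K40, 90C30, 90C31, 90C33

## 1. Introduction.

This paper concerns the family of problems

$$(\mathrm{MPGC}_p)\qquad \min_x\ f(x,p)\quad\text{s.t.}\quad F(x,p)\in\Lambda, \tag{1.1}$$

in which $f:\Re^{n_1+n_2}\to\Re$ and $F:\Re^{n_1+n_2}\to\Re^l$ are of class $C^2$ and the closed set $\Lambda$ may be nonconvex. Put $L(x,p;y):=f(x,p)+y^TF(x,p)$. We call $(x,y)$ a *stationary pair* for $p$ if $y$ belongs to

$$\mathcal M(x,p):=\{y\in\mathcal N_\Lambda(F(x,p))\mid \nabla_xL(x,p;y)=0\}.$$

Fix $(x^*,p^*)$ with $\mathcal M:=\mathcal M(x^*,p^*)\ne\emptyset$. We say that the stationary pair mapping is *calm at* $y^*\in\mathcal M$ if, for some $\kappa$,

$$\|x-x^*\|+\operatorname{dist}(y,\mathcal M)\le\kappa\|p-p^*\| \tag{1.2}$$

whenever $y\in\mathcal M(x,p)$ and $(x,y,p)$ is close enough to $(x^*,y^*,p^*)$. This property is also called semi-isolated or strong calmness. The infimum of such $\kappa$ is denoted by $\kappa(y^*)\in[0,\infty]$.

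Extending a result of Hager and Gowda [11], Guo, Lin, and Ye [10, Theorem 4.2] proved (1.2) under the second-order sufficient condition (SOSC) at $y^*$. They assume that the graph of $\mathcal N_\Lambda$ is a finite union of polyhedra, which makes $\Lambda$ *disjunctive*, that is, a finite union of convex polyhedra. They also impose two further conditions on $\Lambda$, called (A1) and (A4), and a multiplier-stability condition.

Later work replaced the SOSC by noncriticality of $y^*$, a notion due to Izmailov [13]. This work treats canonical perturbations, in which the objective is tilted and the constraint is shifted arbitrarily. For convex polyhedral $\Lambda$, noncriticality is then equivalent to (1.2); see Izmailov and Solodov [14] and Mordukhovich and Sarabi [16]. For cone reducible convex sets it is necessary, and it is sufficient under additional assumptions [15, 17, 21]. Benko and Mehlitz [2] studied critical multipliers for nonconvex composite problems. (Another recent preprint on noncritical multipliers, arXiv:2610.11491, was not available to us.)

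These results leave two questions open. First, the parameter in (1.1) need not be canonical, and then noncriticality is not necessary. What is the weakest second-order condition for (1.2)? The closest results that we know concern the primal variable and use qualification conditions. See Shapiro [18] and Bonnans and Shapiro [4] for minimizers, Gfrerer and Mordukhovich [9] for convex polyhedral $\Lambda$, and Gfrerer and Klatte [8] for Lipschitz and square root estimates with disjunctive $\Lambda$. Second, critical multipliers typically form a thin set, but they attract Newton-type iterates and perturbed solutions [13, 14]. How does (1.2) deteriorate near them?

Section 2 collects the tools. In section 3 we treat disjunctive sets. Theorem 3.1 answers the first question. Under a nondegeneracy condition on a convex polyhedral set of multipliers, Theorem 3.2 bounds $\kappa(y)$ by $C/\Delta_E(y)$ on bounded parts of that set. Here $E$ is a subset of smaller dimension and

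$$\Delta_E(y):=\min\{1,\operatorname{dist}(y,E)\}.$$

If finitely many such sets cover $\mathcal M$, the data are $C^3$, and a growth condition holds, Theorem 3.3 gives

$$\|x-x^*\|+\operatorname{dist}(y,\mathcal M)\le \frac{C\,\|p-p^*\|}{\Delta_E(y)+\|p-p^*\|^{1/2}} \tag{1.3}$$

with one constant and one neighborhood of $(x^*,p^*)$ for all $y$ in a given bounded set. In section 4 we replace polyhedrality by definability, at the price of a refined SOSC and an error bound for the multipliers. Section 5 treats equilibrium constraints and shows that (1.3) is sharp.

We write $\mathcal T_\Lambda$, $\widehat{\mathcal N}_\Lambda$, and $\mathcal N_\Lambda$ for the tangent, regular normal, and limiting normal cones. We use the conventions $\Delta_\emptyset=1$, $\dim\emptyset=-1$, and $C/0=\infty$. The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the data and on a bound $R$ for the multipliers, but not on the particular multiplier or stationary pair.

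## 2. Preliminaries.

**2.1. Second-order data.** Let $z^*:=F(x^*,p^*)$ and $b:=\nabla_xf(x^*,p^*)$. Let $A$ and $B$ be the Jacobians of $F$ in $x$ and in $p$ at $(x^*,p^*)$, and let $F''(\cdot,\cdot)$ be its second derivative in $x$ there. Put

$$r(y):=b+A^Ty,\qquad Q(y):=\nabla_x^2L(x^*,p^*;y),\qquad \mathcal C:=\{d\mid b^Td\le0,\ Ad\in\mathcal T_\Lambda(z^*)\}.$$

Then

$$d^T\big(Q(y)-Q(y')\big)d'=(y-y')^TF''(d,d'). \tag{2.1}$$

The SOSC at $y^*$ means that $d^TQ(y^*)d>0$ for all $d\in\mathcal C\setminus\{0\}$. The multiplier $y^*$ is *critical* if there are $d\ne0$ and $\eta$ such that $Q(y^*)d+A^T\eta=0$ and $(Ad,\eta)$ is tangent to $\operatorname{gph}\mathcal N_\Lambda$ at $(z^*,y^*)$.

For a stationary pair $(x,y)$ for $p$, we always write

$$\xi:=x-x^*,\qquad t:=\|\xi\|,\qquad \rho:=\|p-p^*\|.$$

By Taylor's theorem there is a function $\omega$, with $t\le\omega(t)\to0$ as $t\downarrow0$, such that for $\|y\|\le R$ and small $t+\rho$,

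$$\|r(y)+Q(y)\xi\|\le C(\rho+\omega(t)t), \tag{2.2}$$

$$\|F(x,p)-z^*-A\xi-B(p-p^*)-\tfrac12F''(\xi,\xi)\|\le C(\rho^2+\rho t+\omega(t)t^2). \tag{2.3}$$

For $C^3$ data we may take $\omega(t)=t$.

The next description of the normal cone is well known.

LEMMA 2.1. *Let $\Lambda$ be disjunctive. There are finitely many pairs of convex polyhedral cones $D_j\subseteq\mathcal T_\Lambda(z^*)$ and $K_j\subseteq D_j^\perp$ such that, for $z$ near $z^*$, we have $y\in\mathcal N_\Lambda(z)$ if and only if $(z-z^*,y)\in D_j\times K_j$ for some $j$.*

*Proof.* Near the origin, $\Lambda-z^*$ agrees with $T:=\mathcal T_\Lambda(z^*)$, a finite union of polyhedral cones. The hyperplanes defining these cones cut $T$ into finitely many relatively open cells. On each cell, the tangent cone to $T$ is constant and contains the span of the cell. Hence the regular normal cone is a fixed polyhedral cone $K_j$ orthogonal to the cell. Let $D_j$ be the closure of the cell. The claim follows because $\operatorname{gph}\mathcal N_T$ is the closure of $\operatorname{gph}\widehat{\mathcal N}_T$. ∎

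**2.2. Definable sets.** "Definable" refers to a fixed o-minimal structure on the real field, for example the semialgebraic sets. We use the following facts from [5, 6].

- **(O1)** The domain of a definable function is a finite disjoint union of definable cells such that, on each open cell, the function is $C^1$ and every partial derivative has constant sign.
- **(O2)** A definable set-valued mapping has a definable selection on its domain.
- **(O3)** For a definable family of mappings of one real variable, there is $N$ such that the domain of each member splits into at most $N$ points and open intervals, with all components $C^1$ and monotone on each interval.
- **(O4)** A closed definable set $\Lambda$ is a finite disjoint union of definable $C^1$ manifolds such that $\mathcal N_\Lambda(z)$ is orthogonal to the manifold through $z$. This is the projection formula [3, Proposition 4] for a Whitney stratification.

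For a convex set $Y$ of dimension $m$, we fix an orthonormal basis $e_1,\dots,e_m$ of the subspace parallel to $\operatorname{aff}Y$. A *cube* is a closed $m$-dimensional cube in $\operatorname{aff}Y$ with edges parallel to these vectors.

LEMMA 2.2. *Let $Y$ be closed, convex, and definable with $m=\dim Y\ge1$, and let $\mu:Y\to\Re$ be definable. There is a closed definable set $E\subseteq Y$ with $\dim E<m$ such that $Y\setminus E$ is open in $\operatorname{aff}Y$, $\mu$ is continuous there, and each $y\in Y\setminus E$ is a vertex of a cube in $Y$ of side $\Delta_E(y)/(2\sqrt m)$ on which $\mu\le\mu(y)$.*

*Proof.* Apply (O1) in $\operatorname{aff}Y$, and let $E$ be the complement in $Y$ of the open cells. The open ball in $\operatorname{aff}Y$ with center $y$ and radius $\Delta_E(y)$ lies in one cell, so $\mu$ is monotone in each coordinate on it. Direct the $i$th edge from $y$ along $e_i$ or $-e_i$ so that $\mu$ does not increase. ∎

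## 3. Calmness for disjunctive constraint sets.

In this section $\Lambda$ is disjunctive. With the cones of Lemma 2.1, let

$$M_j:=\{y\in K_j\mid r(y)=0\},\qquad J:=\{j\mid M_j\ne\emptyset\},$$

so that $\mathcal M=\bigcup_{j\in J}M_j$. For $j\in J$, define the polyhedral cones

$$\mathcal C_j:=\{d\mid Ad\in D_j\},\qquad V_j:=A^TK_j+\Re b,\qquad W_j:=D_j+\operatorname{im}A+\operatorname{im}B.$$

Since $-b\in A^TK_j$ and $K_j\perp D_j$, we have

$$V_j\perp\mathcal C_j,\qquad \mathcal C_j\subseteq\mathcal C. \tag{3.1}$$

Our results are expressed through the functions

$$\sigma_j(y):=\min_{\|d\|=1}\Big\{\operatorname{dist}(Ad,D_j)+\operatorname{dist}(-Q(y)d,V_j)+\operatorname{dist}(F''(d,d),W_j)\Big\},$$

$$\sigma(y):=\min\{\sigma_j(y)\mid y\in M_j\}\qquad(y\in\mathcal M).$$

Each $\sigma_j$ is Lipschitz continuous on $\Re^l$. The function $\sigma$ is semialgebraic, lower semicontinuous, and bounded on bounded sets. It involves the data only through their derivatives up to order two at $(x^*,p^*)$, values included.

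LEMMA 3.1. *Let $R>0$. For every stationary pair with $\|y\|\le R$ and $t+\rho$ small enough, there is $y'\in\mathcal M$ such that $y$ and $y'$ are orthogonal to $F(x,p)-z^*$ and*

$$\|y-y'\|\le C(t+\rho),\qquad \sigma(y')\,t\le C(\rho+\omega(t)t). \tag{3.2}$$

*Proof.* Choose $j$ with $F(x,p)-z^*\in D_j$ and $y\in K_j$. By (2.2), $\|r(y)\|\le C(t+\rho)$. For an index outside $J$, the polyhedron $r(K_j)$ has positive distance from the origin. Hence $j\in J$ when $t+\rho$ is small. Hoffman's error bound for linear systems [12] gives $y'\in M_j$ with $\|y-y'\|\le C\|r(y)\|$. This proves the orthogonality and the first inequality.

The second inequality is clear if $t\le\rho$. Let $\rho<t$ and $d:=\xi/t$. Since $r(y)/t\in V_j$, (2.2) gives

$$\operatorname{dist}(-Q(y)d,V_j)\le C(\rho/t+\omega(t)).$$

Dividing (2.3) by $t$ and by $t^2/2$ gives the same bound for $\operatorname{dist}(Ad,D_j)$ and for $\operatorname{dist}(F''(d,d),W_j)$, respectively. Thus $\sigma_j(y)\le C(\rho/t+\omega(t))$. Finally, $\sigma(y')\le\sigma_j(y')\le\sigma_j(y)+Ct$. ∎

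The following theorem identifies the weakest second-order condition for the conclusion of [10, Theorem 4.2]. We call $C^2$ data $(\tilde f,\tilde F)$ *equivalent* to $(f,F)$ if their values and their first and second derivatives agree at $(x^*,p^*)$.

THEOREM 3.1. *Let $\Lambda$ be disjunctive and $y^*\in\mathcal M$. The following statements are equivalent.*

(i) *$\sigma(y^*)>0$.*

(ii) *Estimate (1.2) holds at $y^*$ for all equivalent data.*

(iii) *For all equivalent polynomial data, there are $\kappa$ and $\alpha>1/2$ such that $\|x-x^*\|\le\kappa\|p-p^*\|^\alpha$ for all stationary pairs with $(x,y,p)$ near $(x^*,y^*,p^*)$.*

*Moreover, for each $R$ there is $C$ such that $\kappa(y^*)\le C/\sigma(y^*)$ whenever $\|y^*\|\le R$.*

*Proof.* Assume (i), and apply Lemma 3.1 with $R+1$. Near $(x^*,y^*,p^*)$ we have $\sigma(y')\ge\sigma(y^*)/2$ and $C\omega(t)\le\sigma(y^*)/4$. Hence (3.2) gives

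$$t\le4C\rho/\sigma(y^*),\qquad \operatorname{dist}(y,\mathcal M)\le C(t+\rho).$$

Since $\sigma$ is bounded on bounded sets, the last assertion follows. Equivalent data have the same $\mathcal M$ and $\sigma$, so (ii) holds. Clearly (ii) implies (iii).

Suppose now that $\sigma_j(y^*)=0$ and $y^*\in M_j$. Since $b=-A^Ty^*$, there are a unit vector $d\in\mathcal C_j$, a vector $\eta\in K_j+\Re y^*$, a vector $d_1\perp d$, and $q\in\Re^{n_2}$ such that

$$Q(y^*)d+A^T\eta=0,\qquad \zeta:=\tfrac12F''(d,d)+Ad_1+Bq\in D_j+\Re Ad.$$

Define

$$x(\tau):=x^*+\tau d+\tau^2d_1,\qquad p(\tau):=p^*+\tau^2q,$$

$$y(\tau):=y^*+\tau\eta,\qquad z(\tau):=z^*+\tau Ad+\tau^2\zeta.$$

For small $\tau>0$ we have $z(\tau)-z^*\in D_j$ and $y(\tau)\in K_j$, so $y(\tau)\in\mathcal N_\Lambda(z(\tau))$. We construct equivalent polynomial data for which this path is stationary.

Let $f_2$ and $F_2$ be the second-order Taylor polynomials of $f$ and $F$ at $(x^*,p^*)$. Put $\ell(x):=d^T(x-x^*)$, so that $\ell(x(\tau))=\tau$. The polynomial $e(\tau):=z(\tau)-F_2(x(\tau),p(\tau))$ is $O(\tau^3)$. Set

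$$\tilde F(x,p):=F_2(x,p)+e(\ell(x)).$$

Then $\tilde F(x(\tau),p(\tau))=z(\tau)$. Let $g(\tau)$ be the gradient in $x$ of $f_2+y(\tau)^T\tilde F$ at $(x(\tau),p(\tau))$. It is a polynomial in $\tau$, and

$$g(\tau)=r(y^*)+\tau\big(Q(y^*)d+A^T\eta\big)+O(\tau^2)=O(\tau^2).$$

Writing $\ell=\ell(x)$, put

$$\varphi(x):=g(\ell)^T(x-x(\ell))+\int_0^{\ell}g(\tau)^Tx'(\tau)\,d\tau.$$

This polynomial is $O(\|x-x^*\|^3)$, and

$$\nabla\varphi(x)=g(\ell)+\big[g'(\ell)^T(x-x(\ell))\big]d.$$

In particular, $\nabla\varphi(x(\tau))=g(\tau)$. For the equivalent data $(f_2-\varphi,\tilde F)$, the pair $(x(\tau),y(\tau))$ is therefore stationary for $p(\tau)$. Since $\|x(\tau)-x^*\|\ge\tau$ and $\|p(\tau)-p^*\|=O(\tau^2)$, (iii) fails. ∎

By Lemma 2.1, the tangent cone to $\operatorname{gph}\mathcal N_\Lambda$ at $(z^*,y^*)$ is the union of the sets $D_j\times(K_j+\Re y^*)$ with $y^*\in K_j$. So $y^*$ is critical exactly when the first two distances defining some such $\sigma_j(y^*)$ vanish for a common $d$. Thus noncriticality implies (i), and the two coincide when $\operatorname{im}A+\operatorname{im}B=\Re^l$. The third distance discards the critical directions that the parameter cannot activate.

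Here is a simple test for (i). Letting the multiplier depend on the direction, within a set determined by the perturbation, is an idea from [4, 18].

COROLLARY 3.1. *Let $\Lambda$ be disjunctive and $y^*\in\mathcal M$. Suppose that for each $d\in\mathcal C\setminus\{0\}$ with $d^TQ(y^*)d=0$ there is $y\in\mathcal M\cap\widehat{\mathcal N}_\Lambda(z^*)$ such that $B^Ty=B^Ty^*$ and $d^TQ(y)d>0$. Then (1.2) holds at $y^*$.*

*Proof.* Suppose that $\sigma_j(y^*)=0$ with $y^*\in M_j$, and let $d$ attain the minimum. By (3.1), $d\in\mathcal C$ and $d^TQ(y^*)d=0$. Take $y$ as in the hypothesis, and write $F''(d,d)=\zeta+Ad_1+Bq$ with $\zeta\in D_j$. By (2.1),

$$0<d^TQ(y)d=(y-y^*)^T\zeta=y^T\zeta.$$

This is impossible, since $y$ is a regular normal and $\zeta\in\mathcal T_\Lambda(z^*)$. ∎

Under the SOSC the hypothesis is vacuous. The corollary therefore contains [10, Theorem 4.2], without (A1), (A4), or multiplier-stability.

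We turn to the second question. Call a nonempty convex polyhedron $Y\subseteq\mathcal M$ *nondegenerate* if

$$\text{for each } d\in\mathcal C\setminus\{0\}\text{ there is } y\in Y\text{ with } d^TQ(y)d\ne0. \tag{3.3}$$

No sign is prescribed, and no element of $Y$ has to satisfy the SOSC. The next proof uses an approximate form of the classical orthogonality of eigenvectors of a symmetric pencil. The resulting measure bound is in the spirit of Wegner's estimate [19].

THEOREM 3.2. *Let $\Lambda$ be disjunctive and let $Y$ be nondegenerate. There is a closed semialgebraic set $E\subseteq Y$ with $\dim E<\dim Y$ such that, for each $R$ and suitable $c,C>0$,*

$$\sigma(y)\ge c\,\Delta_E(y)\quad\text{and}\quad\kappa(y)\le C/\Delta_E(y)\qquad\text{for all } y\in Y \text{ with } \|y\|\le R.$$

*Proof.* By Theorem 3.1, only the first inequality needs proof. Let $m:=\dim Y$. By (2.1), (3.3), and compactness, there is $c_0>0$ such that

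$$|d^TQ(y)d|+\max_{i\le m}|e_i^TF''(d,d)|\ge2c_0$$

for all unit $d\in\mathcal C$ and all $y\in Y$ with $\|y\|\le R+1$. The maximum is zero if $m=0$.

Suppose that such a point $y$ has $\sigma(y)\le\epsilon$, and take $j$ and a unit vector attaining $\sigma(y)$. By Hoffman's bound, this vector is within $C\epsilon$ of $\mathcal C_j$. Project it onto $\mathcal C_j$ and normalize. If $\epsilon\le\epsilon_0$, with $\epsilon_0>0$ small and fixed, we obtain a unit vector $d\in\mathcal C_j$ with $\operatorname{dist}(-Q(y)d,V_j)\le C_0\epsilon\le c_0$. By (3.1), $|d^TQ(y)d|\le c_0$. Consequently, for some $i$,

$$d\in\mathcal C_j,\quad\|d\|=1,\quad \operatorname{dist}(-Q(y)d,V_j)\le C_0\epsilon,\quad |e_i^TF''(d,d)|\ge c_0. \tag{3.4}$$

For $m=0$ this is impossible, and we take $E=\emptyset$.

Let $m\ge1$, and let $S_{ij}$ be the closed set of all $y\in\operatorname{aff}Y$ for which (3.4) has a solution $d$. Consider $n_1+1$ points $y_k=\bar y+s_ke_i$ of $S_{ij}$ on one line, with solutions $d_k$. By (2.1) and (3.1),

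$$|s_k-s_{k'}|\,|e_i^TF''(d_k,d_{k'})|=|d_{k'}^TQ(y_k)d_k-d_k^TQ(y_{k'})d_{k'}|\le2C_0\epsilon.$$

If all gaps $|s_k-s_{k'}|$ with $k\ne k'$ exceeded $2n_1C_0\epsilon/c_0$, the matrix $\big(e_i^TF''(d_k,d_{k'})\big)_{k,k'}$ would be strictly diagonally dominant, hence nonsingular. But its order is $n_1+1$ and its rank is at most $n_1$. So on every line parallel to $e_i$, the set $S_{ij}$ is covered by $n_1$ intervals of length $4n_1C_0\epsilon/c_0$.

Take $E$ from Lemma 2.2 with $\mu=\sigma$. Let $y\in Y\setminus E$ with $\|y\|\le R$ and $\epsilon:=\sigma(y)\le\epsilon_0$. The cube of side $h=\Delta_E(y)/(2\sqrt m)$ given by that lemma is covered by the finitely many sets $S_{ij}$. Fubini's theorem yields $h^m\le C\epsilon h^{m-1}$. In all cases, then, $\sigma(y)\ge\min\{\epsilon_0,h/C\}$. ∎

The neighborhood in which (1.2) holds shrinks as $y^*$ approaches $E$. To obtain a fixed neighborhood, we use the growth condition

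$$\max\{f(x,p^*)-f(x^*,p^*),\ \operatorname{dist}(F(x,p^*),\Lambda)\}\ge c\|x-x^*\|^2\quad\text{for } x \text{ near } x^*. \tag{3.5}$$

It holds, in particular, under the second-order growth condition and the no nonzero abnormal multiplier constraint qualification used in [10]; see [1].

THEOREM 3.3. *Let $\Lambda$ be disjunctive, let $f$ and $F$ be $C^3$, and assume (3.5). Suppose that $\mathcal M$ is a finite union of nondegenerate polyhedra. Then there is a closed semialgebraic set $E$, nowhere dense in $\mathcal M$, with the following property. For each $R$ there are $C,\delta>0$ such that (1.3) holds whenever $y\in\mathcal M(x,p)$, $\|y\|\le R$, $\|x-x^*\|<\delta$, and $0<\|p-p^*\|<\delta$.*

*Proof.* Let $E$ be the union of the sets given by Theorem 3.2. Each is closed and nowhere dense in its polyhedron, so $E$ is nowhere dense in $\mathcal M$. Moreover, $\sigma\ge c\Delta_E$ on bounded parts of $\mathcal M$.

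Take $y'$ from Lemma 3.1, with $\omega(t)=t$. By the orthogonality stated there,

$$\xi^Tr(y)=(y-y')^T\big(A\xi-F(x,p)+z^*\big)=O\big((t+\rho)(\rho+t^2)\big).$$

With (2.2) and (2.1), this gives $\xi^TQ(y')\xi=O(\rho+t^3)$. Since $r(y')=0$,

$$f(x,p^*)-f(x^*,p^*)=L(x,p^*;y')-L(x^*,p^*;y')-y'^T\big(F(x,p^*)-F(x,p)\big)=O(\rho+t^3).$$

Also $\operatorname{dist}(F(x,p^*),\Lambda)=O(\rho)$. Hence (3.5) gives $t^2\le C\rho$ for small $t$.

By (3.2), $\Delta_E(y)\le C(\sigma(y')+t+\rho)$, and so

$$t\,\Delta_E(y)\le C(\rho+t^2)\le C\rho.$$

Together these bounds give $(t+\rho)(\Delta_E(y)+\sqrt\rho)\le C\rho$. It remains to use $\operatorname{dist}(y,\mathcal M)\le C(t+\rho)$. ∎

## 4. Calmness for definable constraint sets.

Now let $\Lambda$ be any closed definable set. This admits rank constraints and second-order cone or semidefinite complementarity constraints. The $C^2$ data $f$ and $F$ need not be definable.

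Let $Y\subseteq\mathcal M$ be nonempty, closed, convex, and definable. Denote by $P$ the orthogonal projection onto $\operatorname{aff}Y$ and by $\Pi$ its linear part. We assume the following refined SOSC, of the type studied in [1]:

$$\text{for each } d\in\mathcal C\setminus\{0\}\text{ there is } y\in Y \text{ with }\ d^TQ(y)d+\liminf_{\substack{\tau\downarrow0,\ \zeta\to Ad\\ z^*+\tau\zeta\in\Lambda}}\frac{-2y^T\zeta}{\tau}>0. \tag{4.1}$$

In place of Hoffman's bound, we use at a point $y^*\in Y$ the condition

$$\operatorname{dist}(y,Y)\le\beta\big(\|z-z^*\|+\|r(y)\|\big)\quad\text{for all }(z,y)\in\operatorname{gph}\mathcal N_\Lambda\text{ near }(z^*,y^*). \tag{4.2}$$

If $\mathcal M$ agrees with $Y$ near $y^*$, then (4.2) for some $\beta$ is necessary for calmness under canonical perturbations, as one sees by putting $x=x^*$ in (1.2).

THEOREM 4.1. *Let $\Lambda$ and $Y$ be as above, assume (4.1), and let $R,\beta>0$. There are $C>0$ and a closed definable set $E\subseteq Y$ with $\dim E<\dim Y$ such that the following hold at every $y^*\in Y$ satisfying $\|y^*\|\le R$ and (4.2).*

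(a) *All stationary pairs with $(x,y,p)$ near $(x^*,y^*,p^*)$ satisfy*

$$\|x-x^*\|+\operatorname{dist}(y,\mathcal M)\le C\big(\|p-p^*\|+\|\Pi B(p-p^*)\|^{1/2}\big).$$

*In particular, (1.2) holds at $y^*$ if $\nabla_pL(x^*,p^*;\cdot)$ is constant on $Y$.*

(b) *$\kappa(y^*)\le C/\Delta_E(y^*)$.*

The proof integrates along definable curves, following an idea of Drusvyatskiy and Ioffe [7]. It then bounds variations along lines, as in quantitative Sard theorems [20].

*Proof.* A *triple* is a point $(\xi,y,z)$ with $\xi\ne0$ and $y\in\mathcal N_\Lambda(z)$. For a triple, put $t:=\|\xi\|$, $s:=Py$, $\nu:=y-s$, and

$$v:=r(y)+Q(y)\xi,\qquad w:=z-z^*-A\xi-\tfrac12F''(\xi,\xi).$$

Let $\hat f(\xi):=b^T\xi+\frac12\xi^T\nabla_x^2f(x^*,p^*)\xi$ and $\Phi:=\hat f(\xi)-s^Tw$. All these functions are definable. Since $r$ vanishes on $Y$,

$$\Phi-(y'-s)^T\Pi w=\tfrac12\xi^TQ(y')\xi-y'^T(z-z^*)\qquad(y'\in Y). \tag{4.3}$$

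A stationary pair near $(x^*,y^*,p^*)$ satisfies $\operatorname{dist}(y,Y)\le C(t+\rho)$ by (4.2). It therefore suffices to estimate $t$ when $\rho<t$. In that case $(x-x^*,y,F(x,p))$ is a triple, and (2.2)–(2.3) give

$$\|\nu\|\le\beta't,\quad \|v\|+\|w\|\le C(\rho+\omega(t)t),\quad \|\Pi w\|\le\|\Pi B(p-p^*)\|+C(\rho t+\omega(t)t^2). \tag{4.4}$$

Here $\beta'$ depends only on $\beta$, $R$, and the data. Call a triple *$\epsilon$-small* if $\|\nu\|\le\beta't$ and $\|v\|+\|w\|\le\epsilon t$.

*Step 1: a lower bound.* There is $\gamma\in(0,1)$ such that

$$|\Phi|+\|\Pi w\|\ge\gamma t^2\quad\text{whenever } t\le\gamma,\ \|w\|\le\gamma t,\ \|s\|\le R+2. \tag{4.5}$$

Otherwise there are triples with $t_k\to0$, $s_k$ bounded, $w_k=o(t_k)$, $|\Phi_k|+\|\Pi w_k\|=o(t_k^2)$, and $\xi_k/t_k\to d$. Then $(z_k-z^*)/t_k\to Ad$. By (4.3),

$$2y'^T(z_k-z^*)/t_k^2\to d^TQ(y')d\qquad\text{for every } y'\in Y.$$

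Hence $b^Td=-y'^TAd=0$, so $d\in\mathcal C$, and this $d$ violates (4.1).

*Step 2: an identity.* A definable curve of triples stays piecewise in one manifold of (O4). Hence $y^T\dot z=0$ except at finitely many points. Since $\dot z=A\dot\xi+F''(\xi,\dot\xi)+\dot w$, the derivative of $\hat f(\xi)$ equals $v^T\dot\xi+y^T\dot w$. Thus

$$\dot\Phi=v^T\dot\xi+\nu^T\dot w-(\Pi w)^T\dot s. \tag{4.6}$$

*Step 3: curves tending to the origin.* Consider a definable curve of $\epsilon$-small triples, parametrized by $t=\|\xi\|\in(0,t_0)$, with $s$ bounded. Suppose that either $s$ is constant or $\|\Pi w\|\le\epsilon t^2$ along the curve.

By (O3), all coordinates are monotone near zero. For small $t$, the lengths of $\xi$, $w$, and $s$ over $(0,t]$ are therefore at most $n_1t$, $l\epsilon t$, and $1$. Also $\Phi\to0$ as $t\downarrow0$. Integrating (4.6) gives

$$|\Phi|\le C_1\epsilon t^2\quad\text{for small } t,\qquad C_1:=n_1+l\beta'+1. \tag{4.7}$$

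Put $\epsilon_0:=\gamma/(2C_1+2)$.

*Step 4: proof of* (a). Suppose that there are $\epsilon_0$-small triples with $\|s\|\le R+2$, $\|\Pi w\|\le\epsilon_0t^2$, and arbitrarily small $t$. These values of $t$ form a definable set, which must contain an interval $(0,t_0)$. By (O2) we obtain a curve as in Step 3, and (4.7) contradicts (4.5).

So for small $t$, the triple in (4.4) satisfies $\|v\|+\|w\|>\epsilon_0t$ or $\|\Pi w\|>\epsilon_0t^2$. After the terms with $\omega(t)$ are absorbed, either case gives

$$t\le C\big(\rho+\|\Pi B(p-p^*)\|^{1/2}\big).$$

If $\nabla_pL(x^*,p^*;\cdot)$ is constant on $Y$, then $\Pi B=0$. This proves (a). It also proves (b), with $E=\emptyset$, when $\dim Y=0$.

*Step 5: variation along $Y$.* Let $m:=\dim Y\ge1$. For $s\in Y$, let $\mu(s)$ be the infimum of the numbers $\epsilon\in(0,1]$ for which there are $\epsilon$-small triples with $Py=s$ and arbitrarily small $t$. Put $\mu(s):=1$ if there is no such number. The function $\mu$ is definable.

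We claim that if $\mu<\epsilon\le\epsilon_0$ on a cube $Z\subseteq Y$ of side $h$ whose points have norm at most $R+1$, then $h\le C\epsilon$.

Let $\Omega$ be the set of all $(s,t,\epsilon)$ for which some $\epsilon$-small triple has $Py=s$, $\|\xi\|=t$, and $|\Phi|\le C_1\epsilon t^2$. By (O2), select such a triple as a definable function on $\Omega$. Put $Z_t:=\{s\in Z\mid(s,t,\epsilon)\in\Omega\}$. By (O2) and Step 3 with constant $s$, each $s\in Z$ lies in $Z_t$ for all small $t$.

Fix $t\le\gamma$ and move $s$ with unit speed along a line parallel to $e_i$. By (O3), the line meets $Z_t$ in at most $N$ points and intervals, on each of which the coordinates of $\xi$, $w$, and $\Phi$ are monotone. The number $N$ does not depend on $t$, $\epsilon$, $Z$, or the line. On each interval, the lengths of $\xi$, $w$, and $\Phi$ are at most $2n_1t$, $2l\epsilon t$, and $2C_1\epsilon t^2$.

By (4.6), the integral of $|e_i^Tw|$ over this part of the line is at most $C\epsilon t^2$. On the other hand, (4.5) gives $\|\Pi w\|\ge\gamma t^2/2$ on $Z_t$. By Fubini's theorem,

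$$\tfrac12\gamma t^2\operatorname{vol}_m(Z_t)\le\sum_{i=1}^m\int_{Z_t}|e_i^Tw|\,ds\le C\epsilon t^2h^{m-1}.$$

Divide by $t^2$ and let $t\downarrow0$. Fatou's lemma gives $h^m\le C\epsilon h^{m-1}$, which proves the claim.

*Step 6: proof of* (b). Take $E$ from Lemma 2.2 for the function $\mu$. The claim gives

$$\mu(s)\ge c\,\Delta_E(s)\qquad\text{for } s\in Y,\ \|s\|\le R. \tag{4.8}$$

Where $\mu(s)>0$, choose definably a number $\theta(s)>0$ such that no triple with $Py=s$ and $t<\theta(s)$ is $(\mu(s)/2)$-small. Put $\theta:=1$ elsewhere. By (O1), we may enlarge $E$, keeping it closed and of dimension less than $m$, so that $\theta$ is also continuous on $Y\setminus E$. Inequality (4.8) remains true.

Let $y^*\notin E$. For a stationary pair close enough to $(x^*,y^*,p^*)$ with $\rho<t$, we have $s\in Y\setminus E$, $t<\theta(s)$, and $\mu(s)\ge\mu(y^*)/2$. By (4.4),

$$\tfrac14\mu(y^*)\,t\le\|v\|+\|w\|\le C(\rho+\omega(t)t).$$

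For small $t$ this yields $t\le C\rho/\mu(y^*)$, and (b) follows from (4.8). ∎

## 5. Applications to (MPEC$_p$).

The parametric program with equilibrium constraints

$$(\mathrm{MPEC}_p)\qquad\min_x\ f(x,p)\quad\text{s.t.}\quad g(x,p)\le0,\quad h(x,p)=0,\quad 0\le G(x,p)\perp H(x,p)\ge0$$

has the form (1.1) with $F=(g,h,-G,-H)$ and a disjunctive cone $\Lambda$. By [10, Proposition 5.1], $\mathcal M$ consists of the M-multipliers, and the convex polyhedron $\mathcal M_S:=\mathcal M\cap\widehat{\mathcal N}_\Lambda(z^*)$ consists of the S-multipliers.

Suppose that $\mathcal M_S\ne\emptyset$. The S-multiplier refined second-order sufficient condition (S-RSOSC) of [10, Definition 5.1] then says that each $d\in\mathcal C\setminus\{0\}$ has $d^TQ(y)d>0$ for some $y\in\mathcal M_S$. Indeed, if an abnormal multiplier serves for $d$, one adds a large multiple of it to any S-multiplier. In [10] this condition leads to continuity results, while calmness requires the SOSC at a single multiplier. Corollary 3.1 and Theorem 3.2, with $Y=\mathcal M_S$, give calmness under the refined condition.

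THEOREM 5.1. *Let $x^*$ be an S-stationary point of $(\mathrm{MPEC}_{p^*})$ satisfying the S-RSOSC.*

(a) *Estimate (1.2) holds at every M-multiplier $y^*$ such that $B^Ty=B^Ty^*$ for all $y\in\mathcal M_S$.*

(b) *There is a closed semialgebraic set $E\subseteq\mathcal M_S$ of smaller dimension such that, on each bounded part of $\mathcal M_S$, we have $\kappa(y)\le C/\Delta_E(y)$.*

The following example shows that (1.3) is sharp and that Theorem 3.1 does apply at critical multipliers.

*Example* 5.1. With $p=(a,q)\in\Re^2\times\Re^2$, consider

$$\min_{x\in\Re^2}\ \|x\|^2-a^Tx\quad\text{s.t.}\quad0\le x_1^2-x_2^2+q_1\ \perp\ 2x_1x_2+q_2\ge0$$

at $x^*=0$ and $p^*=0$. Here $A=0$, $b=0$, and $\mathcal C=\Re^2$. The nonconvex set $\mathcal M$ is the union of $\Re^2_+$ and the two nonpositive half axes. The matrix

$$Q(y)=2\begin{bmatrix}1-y_1&-y_2\\-y_2&1+y_1\end{bmatrix}$$

has eigenvalues $2(1\pm\|y\|)$. So the SOSC holds only for $\|y\|<1$, and the critical multipliers form the set $E=\{y\in\mathcal M\mid\|y\|=1\}$.

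Each of the three parts of $\mathcal M$ contains $0$ and is therefore nondegenerate. Condition (3.5) holds. Since $V_j=\{0\}$, we have $\sigma\ge2\Delta_E$, and the proof of Theorem 3.3 gives (1.3) with this $E$.

For the reverse inequality, take $y=\|y\|(\cos\phi,\sin\phi)\in\mathcal M$ with $0<\|y\|\le2$, and let $t>0$. Put

$$x:=t\big(\cos\tfrac\phi2,\sin\tfrac\phi2\big),\qquad a:=2(1-\|y\|)x,\qquad q:=-t^2(\cos\phi,\sin\phi).$$

Both constraint functions vanish, and $(x,y)$ is stationary for $p$. Moreover, $\|p\|^2=4\Delta_E(y)^2t^2+t^4$. Hence

$$\|x\|\ge\frac{\|p\|}{2\big(\Delta_E(y)+\|p\|^{1/2}\big)},\qquad \kappa(y)\ge\frac1{2\Delta_E(y)}.$$

Thus the bounds of Theorems 3.2 and 3.3 are attained up to constant factors.

Next fix $q_1=0$, keeping $(a,q_2)$ as the parameter. Then $B^Ty=(0,0,-y_2)$. If $y^*\in\mathcal M$ and $0\le y_2^*<1$, the S-multiplier $(0,y_2^*)$ has the same image under $B^T$ and a positive definite Hessian. By Corollary 3.1, (1.2) holds at $y^*$. This covers a whole arc of critical multipliers. At the endpoint $(0,1)$ the path above has $q_1=0$, so (1.2) fails there.

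For a nonpolyhedral variant, add a matrix variable $X$ with $\operatorname{rank}X\le k$. Add $\|X\|^2$ to the objective and arbitrary quadratic forms in $X$ to the two constraint functions. At the origin, $Y=\Re^2_+\times\{0\}$ satisfies (4.1) with $y=0$, and (4.2) holds with $\beta=1$ on the relative interior of $Y$. Theorem 4.1 therefore applies at these multipliers.

## 6. Concluding remarks.

For disjunctive constraint sets, $\sigma(y^*)>0$ is the weakest condition on derivatives up to order two that guarantees (1.2). A particular problem may still satisfy (1.2) when $\sigma(y^*)=0$, because of its higher-order terms. For definable sets our conditions are only sufficient. In both settings, the exceptional set $E$ may contain noncritical multipliers. Like [10, Theorem 4.2], our results estimate the perturbed stationary pairs and do not assert that such pairs exist.
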